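# How Small Can the Overlap of Basins of Attraction Be Under Different Learning Rules?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Golman and Page constructed three-by-three symmetric games in which the basins of attraction under best response dynamics and replicator dynamics have arbitrarily small overlap. We determine how fast the overlap can vanish. Let $K$ be the largest payoff difference between two replies to the same action, divided by the smallest margin by which a pure equilibrium is strict. In every three-by-three symmetric game with at least two pure equilibria, all of them strict, the overlap is at least a constant times $K^{-1/2}$. Games with integer payoffs attain this rate.

With $n$ actions, the best response basin of a strict equilibrium of radius $r$ is at least $r^{n-2}$ times as large as its replicator basin, and this factor is exact. We also construct games in which the two rules select different strict equilibria outside a set of measure $O\big((1+K/2)^{-(n-5/2)}\big)$, for all $n\ge3$ and $K\ge2$.

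KEYWORDS: Basins of attraction, best response dynamics, equilibrium selection, $p$-dominance, replicator dynamics.

JEL classification code: C73

## 1 Background

A strict equilibrium is stable under both best response dynamics (Gilboa and Matsui, 1991) and replicator dynamics (Taylor and Jonker, 1978). The two rules are also linked globally, since time averages of the second are perturbed solutions of the first (Hofbauer, Sorin and Viossat, 2009). Nevertheless, Golman and Page (2010) showed that with only three actions the rules can select different strict equilibria from nearly every initial state. They observed that such constructions seem to require payoffs that grow without bound.

This observation raises a quantitative question: how much must the rules agree when payoffs have a given size? We measure size by the *stakes* $K$, the ratio described in the abstract. With three actions, a neighborhood of a strict equilibrium supplies an overlap of order $K^{-2}$. The Golman–Page family has stakes of order $N^3$ and overlap of order $1/N$, that is, $K^{-1/3}$.

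Our main theorem shows that the true order is $K^{-1/2}$ for games with at least two pure equilibria, all strict. The lower bound requires a global argument, because replicator orbits can spiral and the basins can wind around one another. In the hardest case we do not determine where orbits go. We show instead that the replicator flow carries a definite amount of area from one best response basin into the other. The rules must then agree on one side of the crossing.

For any number of actions, we prove a sharp inequality between the two basins of a strict equilibrium. Suppose each rule selects its own strict equilibrium from all but a fraction $\delta$ of initial states. If both equilibria have radius at least $r\le1/2$, the infimum of feasible $\delta$ lies between $r^{n-2}/(1+r^{n-2})$ and $r^{n-2}$. In terms of stakes, for fixed $n\ge4$, we locate the optimal exponent between $n-5/2$ and $n-2$.

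The closest later work is by Castro (2016). She shows that the common basin contains a sector bounded by indifference sets, assuming an unstable interior equilibrium and invariance of that sector. She also gives another family in which the two basins of an equilibrium have vanishing intersection. Our bound needs neither of these assumptions and is uniform over games. Explicit subsets of replicator basins appear in Dal Bó and Pujals (2012) and, for several populations, in Panageas and Piliouras (2016) and Hirota (2026). We know of no earlier sharp rate for the overlap, or sharp general inequality between the sizes of the two basins.

Section 2 gives definitions and an extremal example. Section 3 proves the lower bound for three actions, Section 4 treats larger games, and Section 5 describes what remains open.

## 2 The Learning Rules

A single population plays a symmetric game with payoff matrix $(a_{ij})$ and $n$ actions. At a state $\mathbf x$ in the simplex $\triangle$, action $i$ earns $\pi_i=\sum_j a_{ij}x_j$. The average payoff is $\bar\pi$, and $\mathrm{BR}(\mathbf x)$ is the set of mixed best responses. The replicator dynamics $\mathbf R$ and best response dynamics $\mathbf B$ are

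$$\dot x_i=x_i(\pi_i-\bar\pi)\qquad\text{and}\qquad\dot{\mathbf x}\in\mathrm{BR}(\mathbf x)-\mathbf x .$$

Under $\mathbf R$, the derivative of $\log(x_i/x_j)$ is $\pi_i-\pi_j$.

A *pure equilibrium* is an action $s$ that is a best response to itself. Its *margin* is $\min_{j\ne s}(a_{ss}-a_{js})$, and it is *strict* if the margin is positive. Let $B(\mathbf R,s)$ and $B(\mathbf B,s)$ be the sets of states from which every solution converges to the vertex $\mathbf e_s$. If a strict equilibrium $s$ is the unique best response at $\mathbf x$, it remains so along the segment to $\mathbf e_s$, and hence $\mathbf x\in B(\mathbf B,s)$.

Let $m$ be Lebesgue measure on $\triangle$, normalized to have mass one. The *overlap* is

$$\Omega=\sum_{s\text{ strict}}m\big(B(\mathbf R,s)\cap B(\mathbf B,s)\big).$$

A uniform point of $\triangle$ is a normalized vector of independent unit exponential variables. Therefore, for $c_j\ge0$,

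$$m\Big\{x_s>\sum_{j\ne s}c_jx_j\Big\}=\prod_{j\ne s}\frac1{1+c_j}.\tag{1}$$

**Definition** Suppose a game has a pure equilibrium and all its pure equilibria are strict. Its *stakes* $K$ are $\max_{i,j,k}(a_{ik}-a_{jk})$ divided by the smallest margin of a pure equilibrium.

The stakes and the basins are unchanged by positive rescaling of payoffs or by adding a constant to a column. Integer payoffs in $\{0,\dots,M\}$ give $K\le M$.

### 2.1 An Example

For $N\ge1$, take the payoff matrix

$$\begin{pmatrix}1&0&N^2\\0&N&0\\-N^2&-N^2&-N^2\end{pmatrix}.$$

Actions 1 and 2 are strict equilibria, action 3 is strictly dominated, and $K=2N^2$.

Action 1 is the unique best response whenever $x_2<Nx_3$. By (1), best response dynamics select it outside a set of measure $1/(N+1)$. On the other hand,

$$\pi_2-\bar\pi=Nx_2(1-x_2)-x_1^2+N^2x_3(1-x_1)\ge(1-x_2)\big((N+1)x_2-1\big).$$

Replicator dynamics therefore select action 2 whenever $x_2>1/(N+1)$, a condition that fails on a set of measure at most $2/(N+1)$. Hence

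$$\Omega\le\frac3{N+1}<\frac5{\sqrt K}.$$

## 3 Results

The example is optimal up to a constant factor.

**Theorem 1** *There is an absolute constant $c_0>0$ such that every three-by-three symmetric game with at least two pure equilibria, all of them strict, satisfies*

$$\Omega\ge c_0/\sqrt K .$$

*For every $K\ge2$, some such game with stakes $K$ has $\Omega\le5/\sqrt K$. Among such games with payoffs in $\{0,\dots,M\}$, the least overlap is of order $M^{-1/2}$.*

The upper bounds follow from the example, after adding $N^2$ to every payoff. For the lower bound, we first find two kinds of invariant set and then treat three configurations of payoffs. Throughout this section we scale the smallest margin to one.

For a strict equilibrium $s$ and $j\ne s$, let $t_{sj}\in(0,\infty]$ be the supremum of those $t$ for which $s$ is the unique best response to $(\mathbf e_s+t\mathbf e_j)/(1+t)$. The normalization gives $t_{sj}\ge1/K$.

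**Lemma 1** *For any $n$, the set $C_s=\{x_s>\sum_{j\ne s}x_j/t_{sj}\}$ lies in both basins of $s$. In particular, $\Omega\ge(1+K)^{-(n-1)}$. With three actions $s,j,k$,*

$$\Omega\ge\tfrac14\min(1,t_{sj})\min(1,t_{sk}).$$

**Proof** For each $i\ne s$, the definition of $t_{sj}$ gives

$$\pi_s-\pi_i\ge(a_{ss}-a_{is})\Big(x_s-\sum_{j\ne s}x_j/t_{sj}\Big).$$

Thus $s$ is the unique best response on $C_s$. Under $\mathbf R$, all ratios $x_j/x_s$ fall there. The right side is consequently nondecreasing, and the ratios decay exponentially. The measure bounds follow from (1). ∎

Now let $n=3$, with actions 1 and 2 strict equilibria. Write

$$\pi_2-\pi_1=-\alpha x_1+\gamma x_2-bx_3,\qquad \pi_3-\pi_2=-wx_1-\mu x_2+dx_3,\qquad w=\beta-\alpha .$$

Here $\alpha,\beta,\gamma,\mu\in[1,K]$ and $|b|,|d|,|w|\le K$.

We use two standard Lotka–Volterra forms of the replicator dynamics (Hofbauer and Sigmund, 1998). Up to a change of time, the coordinates $(u,v)=(x_2/x_1,x_3/x_1)$ and $(p,q)=(x_1/x_2,x_3/x_2)$ satisfy

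$$\dot u=u(-\alpha+\gamma u-bv),\qquad \dot v=v\big(-\beta+(\gamma-\mu)u+(d-b)v\big),\tag{2}$$

$$\dot p=p(\alpha p-\gamma+bq),\qquad \dot q=q(-wp-\mu+dq).\tag{3}$$

The density of $m$ is $2(1+u+v)^{-3}$ or $2(1+p+q)^{-3}$, respectively. The two factors in parentheses in (3) have the signs of $\pi_1-\pi_2$ and $\pi_3-\pi_2$.

**Lemma 2** *Suppose $\kappa\ge0$, $\kappa\mu\le d\gamma$, and $\kappa(\beta\gamma+\mu\alpha)\le b\alpha\gamma$. Then the set of interior states with $\gamma u<\alpha+\kappa v$ is forward invariant under $\mathbf R$. If also $\kappa\le b$, then $\pi_2<\pi_1$ on this set.*

**Proof** On the line $\gamma u=\alpha+\kappa v$, equation (2) gives

$$\gamma\dot u-\kappa\dot v=v\big[(\kappa\mu-d\gamma)u+\kappa\beta+(d-b)\alpha\big].$$

There $u\ge\alpha/\gamma$, so the bracket is at most $\kappa(\beta+\mu\alpha/\gamma)-b\alpha\le0$. The closed region is therefore forward invariant, and so is its interior. The last claim is immediate from the formula for $\pi_2-\pi_1$. ∎

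If Theorem 1 fails, there is a sequence of games satisfying its hypotheses with $\Omega\sqrt K\to0$. Call such a sequence *exceptional*. By Lemma 1, $K\to\infty$ along it.

Put $\epsilon=K^{-1/2}$. We write $F\ll G$ if $F/G\to0$, and $F\gtrsim G$ if $F/G$ is bounded below by a positive constant. We pass to subsequences and discard finitely many games as needed. Thus an exceptional sequence has $\Omega\ll\epsilon$.

**Lemma 3** *No exceptional sequence consists of games with exactly two pure equilibria.*

**Proof** Label the equilibria so that action 1 is a best response to action 3. Then $b\ge0$ and $b>d$. We will find four quantities that must each be $\ll\epsilon$, although their product is at least $\epsilon^4$.

*Step 1: best response dynamics.* Every state with $\pi_2<\pi_1$ lies in $B(\mathbf B,1)$. Indeed, action 2 is not chosen while this inequality holds. Since $\pi_2-\pi_1\le0$ at both $\mathbf e_1$ and $\mathbf e_3$, the inequality persists. Since $\pi_1-\pi_3>0$ at both vertices, action 1 eventually becomes the unique best response.

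If $d>0$, every state at which action 2 is not a best response lies in $B(\mathbf B,1)$. The remaining case is $\pi_1\le\pi_2<\pi_3$. The state then moves toward $\mathbf e_3$, keeping $\pi_2<\pi_3$, until $\pi_1=\pi_3$. At that point the preceding argument applies.

*Step 2: the signs of the parameters.* If $u<\alpha/\gamma$, then (2) gives $u\to0$ and then $v\to0$. Also $\pi_2<\pi_1$. This set lies in both basins of action 1 and has measure $\alpha/(\alpha+\gamma)$. Hence $\alpha/\gamma\ll\epsilon$, and in particular $\gamma\gg\sqrt K$.

Writing $y^+=\max(y,0)$ and reading division by zero as infinity, we have

$$t_{21}=\min\Big(\frac\gamma\alpha,\frac{\mu}{(-w)^+}\Big)\ge\frac1\alpha,\qquad t_{23}=\min\Big(\frac\gamma b,\frac\mu{d^+}\Big).$$

Lemma 1 gives $\min(1,t_{23})\ll\alpha\epsilon\ll\gamma/K\le\min(1,\gamma/b)$. It follows that

$$d>0,\qquad t_{23}=\mu/d\ll\min(1,\gamma/b).\tag{4}$$

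Since $d<b$, this also gives $\mu\ll\gamma$.

An interior replicator orbit on which $(p,q)$ is unbounded converges to $\mathbf e_1$. To see this, note that it accumulates on the edge $x_2=0$. Apart from $\mathbf e_3$, that edge lies in the relatively open set $B(\mathbf R,1)$. The vertex $\mathbf e_3$ is a hyperbolic saddle, with stable manifold in the edge $x_1=0$ and unstable manifold in the edge $x_2=0$. An interior orbit accumulating at $\mathbf e_3$ must therefore accumulate elsewhere on the latter edge too.

Suppose $w\le0$. On $\{q>\mu/d\}$ we have $\pi_3>\pi_2$ and $\dot q\ge q(dq-\mu)$, so both rules select action 1. By (4), the measure of this set tends to one, a contradiction. Thus $w>0$ and $t_{21}\ge1$. Lemma 1 now gives

$$\frac\mu d\ll\epsilon,\tag{I}$$

and so $b>d\gg\sqrt K$.

*Step 3: almost every replicator orbit converges to $\mathbf e_1$ or $\mathbf e_2$.* Only bounded orbits of (3) remain to be considered. The origin, which represents $\mathbf e_2$, is a sink. The points $(\gamma/\alpha,0)$ and $(0,\mu/d)$ are hyperbolic saddles. Their unstable manifolds lie in the axes and lead to the origin or to infinity.

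There is at most one interior rest point. It is a source, because its Jacobian has trace $\alpha p+dq>0$ and determinant $pq(\alpha d+bw)>0$. Dividing the vector field by $pq$ gives divergence $\alpha/q+d/p>0$, which excludes periodic orbits. By the Poincaré–Bendixson theorem, a bounded orbit that does not converge to the origin is the source or lies on the stable manifold of a saddle. These orbits form a null set.

*Step 4: an invariant region.* By (4) and $\mu<\gamma$, Lemma 2 applies with $\kappa=b\alpha/(\alpha+\beta)$. In the resulting region $x_2/x_1$ decreases, so no orbit converges to $\mathbf e_2$. By Steps 1 and 3, almost all of the region lies in both basins of action 1.

The region contains the interior states with $\gamma x_2<\kappa x_3$, which have measure $\kappa/(\kappa+\gamma)$. Thus $\kappa/\gamma\ll\epsilon$. Because $b/\gamma\gg\epsilon$, we obtain $\alpha\ll\beta$, and hence $(\alpha+\beta)/w\to1$. Using $\alpha\ge1$,

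$$\frac b{\gamma w}\ll\epsilon.\tag{II}$$

In particular, $w/d>w/b\gg1/(\gamma\epsilon)\ge\epsilon$. Together with $d,\gamma\gg\sqrt K$, this yields

$$\min\Big(1,\frac\gamma b,\frac wd,\frac dw\Big)\gg\epsilon.\tag{5}$$

*Step 5: crossings force agreement.* Choose $P,Q>0$ for each game and write $p=P\hat p$, $q=Q\hat q$. Suppose that, after rescaling time, the coefficients of the resulting systems converge. Suppose also that an orbit of the limiting system joins two points of the open quadrant with the following property. In every late game, action 2 is the unique best response on a fixed neighborhood of one point, and is not a best response on a fixed neighborhood of the other. We claim that

$$\Omega\gtrsim\frac{PQ}{(1+P+Q)^3}.\tag{6}$$

Take a small fixed disc around the earlier point. In every late game, the flow for a fixed time maps this disc into the neighborhood of the later point, with Jacobian bounded away from zero. By Step 3, almost every point of the disc shares with its image a replicator limit in $\{\mathbf e_1,\mathbf e_2\}$. By Step 1, best response dynamics send one of the two points to $\mathbf e_1$ and the other to $\mathbf e_2$. The rules therefore agree at one of them.

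So the set of agreement has $(\hat p,\hat q)$-area bounded away from zero within a fixed compact set. The formula for the density gives (6).

*Step 6: a crossing of $\pi_2=\pi_3$.* Take $Q=\min(1,\gamma/b,w/d)$ and $P=dQ/w\le1$. Dividing the vector field by $\gamma$ gives

$$\hat p'=\hat p\Big[\frac{\alpha P}\gamma\hat p-1+\frac{bQ}\gamma\hat q\Big],\qquad \hat q'=\frac{dQ}\gamma\,\hat q\Big[\hat q-\hat p-\frac\mu{dQ}\Big].$$

Here $\alpha P/\gamma\to0$, and $\mu/(dQ)\to0$ by (I) and (5). The coefficients $bQ/\gamma$ and $dQ/\gamma$ lie in $[0,1]$, so we may assume that they converge.

At $(1/2,1/2)$, the first limiting bracket is at most $-1/2$. The second is zero, and it changes sign along the limiting orbit because $\hat p'<0=\hat q'$. Thus (6) gives $\Omega\gtrsim dQ^2/w$. By (5), this rules out $Q=1$ and $Q=w/d$. Therefore $Q=\gamma/b\le1$, and

$$\frac{d\gamma^2}{wb^2}\ll\epsilon.\tag{III}$$

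*Step 7: a crossing of $\pi_2=\pi_1$.* Take $Q=\gamma/b$ and $P=\max(1,\gamma/w)$. Dividing the vector field by $wP\ge\gamma$ gives

$$\hat p'=\frac\gamma{wP}\,\hat p\Big[\frac{\alpha P}\gamma\hat p-1+\hat q\Big],\qquad \hat q'=\hat q\Big[-\hat p-\frac\mu{wP}+\frac{dQ}{wP}\hat q\Big].$$

Now $\alpha P/\gamma=\max(\alpha/\gamma,\alpha/w)\to0$ and $\mu/(wP)\to0$. The coefficients $\gamma/(wP)$ and $dQ/(wP)$ lie in $[0,1]$, and again we may assume that they converge.

At $(2,1)$, the second limiting bracket is at most $-1$, so the first, $\hat q-1$, changes sign along the orbit. By (6),

$$\Omega\gtrsim\frac Q{P^2}=\min\Big(\frac\gamma b,\frac{w^2}{\gamma b}\Big).$$

In view of (5),

$$\frac{w^2}{\gamma b}\ll\epsilon.\tag{IV}$$

The product of the left sides of (I)–(IV) is $\mu/b^2\ge K^{-2}=\epsilon^4$, a contradiction. ∎

It remains to consider games in which all three actions are strict equilibria. For $i\ne j$, put $\ell_{ij}=a_{jj}-a_{ij}\in[1,K]$. Let $\ell_j\le L_j$ be the two losses in column $j$, and let $f(j)$ be an action with the smaller loss. We call $f(j)$ the *runner-up* against $j$. Comparing payoffs along an edge gives

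$$t_{sj}\ge\frac{\ell_s}{\ell_{sj}},\qquad\text{and}\qquad t_{sj}=\frac{\ell_{js}}{\ell_{sj}}\ \text{ if }f(j)=s.\tag{7}$$

Since $f$ has no fixed point, either it is a three-cycle or two columns have the same runner-up.

**Lemma 4** *No exceptional sequence consists of games with three strict equilibria in which $f$ is a three-cycle.*

**Proof** Label the actions so that $f(i)=i+1$ modulo 3 and $L_1$ is the largest $L_i$. Put $\lambda_i=\ell_i/L_{i+1}$. By (7), $t_{i,i+1}\ge\lambda_i$ and $t_{i,i-1}=1/\lambda_{i-1}$.

Lemma 1 shows that $\lambda_{i-1}\le1$ implies $\lambda_i\ll\epsilon$. As $\lambda_1\lambda_2\lambda_3\le1$, all three are $\ll\epsilon$. Thus $\ell_i\ll\sqrt K\ll L_j$ for all $i,j$.

In (3) we have $\alpha=\ell_1$, $\gamma=L_2$, $b=L_3-\ell_3$, $w=L_1-\ell_1$, and $d=L_3$. Set

$$\Lambda=8\log_2K,\qquad P=\max(1,\Lambda L_2/L_1)\le\Lambda,\qquad Q=\frac{L_2}{4L_1}.$$

For $P/2\le p\le2P$ and $0<q\le Q$, we have $\alpha p\le2\lambda_1\Lambda L_2\ll L_2$ and $0\le bq\le dq\le L_2/4$. Therefore

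$$-L_2\le\dot p/p\le-L_2/2,\qquad \dot q/q\le-\Lambda L_2/4 .$$

In particular, action 2 is the unique best response there.

An orbit starting in $[P,2P]\times(0,Q]$ reaches $p=P/2$ after a time of at least $(\ln2)/L_2$. By then $q\le2^{-\Lambda/4}=K^{-2}$, so

$$p/t_{21}+q/t_{23}\le\Lambda\lambda_1+1/K<1 .$$

The orbit has entered $C_2$. The starting rectangle thus lies in both basins of action 2, and $\Omega\gtrsim Q/P^2$.

If $P=1$, this bound is at least $L_2/(4K)\gg\epsilon$. Otherwise it is at least $1/(4\Lambda^2)\gg\epsilon$. Both cases are contradictions. ∎

**Lemma 5** *No exceptional sequence consists of games with three strict equilibria in which two columns have the same runner-up.*

**Proof** Let $f(2)=f(3)=1$, and recall that $\alpha=\ell_{21}$ and $\beta=\ell_{31}$. By (7),

$$t_{12}=\frac\alpha{\ell_2},\quad t_{13}=\frac\beta{\ell_3},\quad t_{21}\ge\frac{\ell_2}\alpha,\quad t_{23}\ge\frac{\ell_2}{L_3},\quad t_{31}\ge\frac{\ell_3}\beta,\quad t_{32}\ge\frac{\ell_3}{L_2}.$$

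If $\beta\ge\ell_3$, Lemma 1 at action 1 gives $\alpha/\ell_2\ll\epsilon$. Then $t_{21}\ge1$ and $t_{23}\gg\epsilon$, contradicting Lemma 1 at action 2. So $\beta<\ell_3$, and symmetrically $\alpha<\ell_2$. Lemma 1 at actions 2 and 3 now gives $\ell_2/L_3\ll\epsilon$ and $\ell_3/L_2\ll\epsilon$. Hence $\ell_2,\ell_3\ll\sqrt K\ll L_2,L_3$.

Put $X=\alpha L_2/\ell_2$ and $Y=\beta L_3/\ell_3$. Exchanging actions 2 and 3 if necessary, assume $X\ge Y$. Then

$$\alpha\ll X,\qquad\beta\ll Y,\qquad XY\gg\alpha\beta K,\qquad\epsilon\max(L_2,L_3)\le X\le L_2.\tag{8}$$

In (2) we have $\gamma=\ell_2$, $\mu=L_2$, $d=L_3$, and $b=L_3-\ell_3$. Lemma 2 applies with $\kappa=b\alpha\gamma/(\beta\gamma+\mu\alpha)<b$. It also applies with actions 2 and 3 exchanged. In the coordinates $U=L_2u$ and $V=L_3v$, the intersection of the two invariant regions is

$$W=\{U<X+kV,\ \ V<Y+k'U\},\qquad k=\frac{1-\beta/Y}{1+\beta/X},\quad k'=\frac{1-\alpha/X}{1+\alpha/Y}.$$

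On $W$, action 1 is the unique best response. Thus $u$ and $v$ decrease, and every orbit converges to a rest point. That point is not interior, since $\dot u/u\le(\kappa-b)v<0$ at points of the closure of $W$ with $u,v>0$. The two nonzero rest points on the axes are hyperbolic saddles. Almost all of $W$ therefore lies in both basins of action 1.

Let $T=\min(L_2,L_3)\le K$. By (8),

$$(1-k)T\le2\beta K/Y\ll X,\qquad(1/k'-1)T\le4\alpha K/Y\ll X.$$

These inequalities put $(T+X/2,\,T)$ in $W$. By convexity, the closure of $W$ contains the triangle with this vertex and the vertices $(0,0)$ and $(X,0)$.

In $(u,v)$ coordinates, the triangle lies in $[0,3/2]\times[0,1]$ and has area $XT/(2L_2L_3)\ge\epsilon/2$. Hence $\Omega\gtrsim\epsilon$, a contradiction. ∎

Every exceptional sequence would have a subsequence covered by Lemma 3, 4, or 5. Theorem 1 follows.

## 4 Broader Classes of Games

We now allow any number of actions. The sharpest comparison uses a geometric measure of robustness.

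**Definition** The *radius* of a strict equilibrium $s$ is the largest $r\le1$ such that $s$ is a best response whenever $x_s\ge1-r$.

Thus $s$ is $(1-r)$-dominant in the sense of Morris, Rob and Shin (1995); see also Ellison (2000). In a game with stakes $K$, every radius is at least $1/(1+K)$.

**Theorem 2** *In any symmetric game with $n\ge2$ actions, a strict equilibrium $s$ of radius $r$ satisfies*

$$m\big(B(\mathbf B,s)\big)\ge r^{n-2}\,m\big(B(\mathbf R,s)\big).$$

*For every $n\ge3$ and $r\in(0,1)$, there is a game in which equality holds.*

Let $Z$ be the compact convex set on which $s$ is a best response, and put $\xi=\min_{\mathbf x\in Z}x_s$. We compare each basin with $1-\xi$.

**Lemma 6** $m(B(\mathbf B,s))\ge r^{n-2}(1-\xi)$.

**Proof** The set $Z$ contains the corner $\{x_s\ge1-r\}$, which has measure $r^{n-1}$. This corner is a cone of height $r$ over the section $\{x_s=1-r\}$. By convexity, $Z$ also contains a cone of height $1-r-\xi$ on the other side of that section. Together the cones have measure $r^{n-2}(1-\xi)$. Outside finitely many hyperplanes, $s$ is the unique best response on $Z$. ∎

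**Lemma 7** $m(B(\mathbf R,s))\le1-\xi$.

**Proof** We adapt the product function used to eliminate dominated strategies (Akin, 1980). Assume $\xi>0$ and fix $\theta\in(0,\xi)$. Action $s$ is never a best response on the compact convex set $\{x_s\le\theta\}$. By the minimax theorem, some mixture $\sigma$ of the other actions earns strictly more than $s$ throughout that set.

Along interior replicator orbits, the function

$$G(\mathbf x)=\frac1{x_s}\prod_{j:\,\sigma_j>0}\Big(\frac{x_j}{\sigma_j}\Big)^{\sigma_j}$$

therefore increases while $x_s\le\theta$. The inequality of arithmetic and geometric means gives $G\le(1-x_s)/x_s$. So an orbit that starts with $G>(1-\theta)/\theta$ keeps $x_s<\theta$ forever.

Every interior point of $B(\mathbf R,s)$ must consequently satisfy

$$\min_{j:\,\sigma_j>0}\frac{x_j}{\sigma_j}\le\frac{1-\theta}\theta\,x_s.$$

Replace the coordinates by independent unit exponentials. The minimum is exponential with rate $\sum_j\sigma_j=1$, so this event has probability $1-\theta$. Let $\theta\uparrow\xi$. ∎

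The two lemmas prove the inequality. For equality, put $R=(1-r)/r$ and $y=x_3+\dots+x_n$, and take

$$\pi_1=x_1+Ry,\qquad\pi_2=x_1+x_2,\qquad\pi_j=0\quad(j\ge3).$$

Action 2 is strict and has radius $r$. Best response dynamics go straight to $\mathbf e_2$ if $x_2>Ry$ and straight to $\mathbf e_1$ if $x_2<Ry$. Thus $m(B(\mathbf B,2))=r^{n-2}$.

Along an interior replicator orbit, $y/x_2$ decreases at relative rate $1-y$, and hence exponentially. Since $\pi_2-\pi_1=x_2-Ry$, the ratio $x_2/x_1$ is bounded away from zero. So is $x_2$, and then $x_2/x_1\to\infty$. Therefore $m(B(\mathbf R,2))=1$, which completes the proof of Theorem 2.

In this game action 1 is a non-strict equilibrium. For $n=3$ the payoffs lie in $\{0,1,R\}$ and the overlap is $1/(1+R)$. The statement about integer payoffs in Theorem 1 would thus fail without the strictness assumption.

**Definition** A game is *$\delta$-separating* if it has distinct strict equilibria $s$ and $s'$ with $m(B(\mathbf R,s))\ge1-\delta$ and $m(B(\mathbf B,s'))\ge1-\delta$.

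Such a game has overlap at most $2\delta$. Since $m(B(\mathbf B,s))\le\delta$, Theorem 2 gives $\delta\ge r^{n-2}(1-\delta)$, where $r$ is the radius of $s$.

**Corollary 1** *If the equilibrium $s$ of a $\delta$-separating game has radius at least $r$, then*

$$\delta\ge\frac{r^{n-2}}{1+r^{n-2}}.$$

*In particular, a $\delta$-separating game with stakes $K$ has $\delta\ge1/\big(1+(1+K)^{n-2}\big)$.*

Our last result nearly attains these bounds.

**Theorem 3** *Let $n\ge3$. There are $\delta$-separating games with exactly two pure equilibria, both strict, in each of the following cases.*

*(a) Both radii are at least $r$, for any $r\in(0,1/2]$ and any $\delta>r^{n-2}$.*

*(b) The stakes are at most $K$, for any $K\ge2$ and $\delta=3(1+K/2)^{-(n-5/2)}$.*

As in the Golman–Page example, a third action leads best responders to one of the equilibria. We add actions that hurt both equilibria and disappear slowly. Put $z=x_4+\dots+x_n$, with $z=0$ if $n=3$, and let

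$$\begin{aligned}\pi_1&=x_1+\eta x_3-gx_2-hz,&\pi_3&=0,\\ \pi_2&=\lambda(x_2-g'x_1-h'z),&\pi_j&=-\nu\quad(j\ge4).\end{aligned}$$

Here $g,g',h,h'\ge1$, the parameters $\lambda,\eta,\nu$ lie in $(0,1]$, and $h>\lambda h'$. The only pure equilibria are actions 1 and 2, with margins $1$ and $\lambda$.

**Lemma 8** *Every state with $x_2<g'x_1+h'z$ lies in $B(\mathbf B,1)$.*

**Proof** While $\pi_2<0$, only actions 1 and 3 can be chosen. At both $\mathbf e_1$ and $\mathbf e_3$ we have $\pi_2\le0<\pi_1$. So $\pi_2$ stays negative and $\pi_1$ eventually becomes positive. ∎

**Lemma 9** *Let $S$ be the set of interior states satisfying at least one of*

$$\text{(i)}\ \ (1+\lambda g')x_1<(\lambda+g)x_2+(h-\lambda h')z,\qquad\text{(ii)}\ \ x_1<hz.$$

*For every $\zeta>0$, there are $\eta,\nu\in(0,1]$ such that $m(S\setminus B(\mathbf R,2))<\zeta$.*

**Proof** *First let $\eta=\nu=0$.* Condition (i) says that $\pi_2>\pi_1$. It also implies $\pi_1<0$, because $\lambda+g\le g(1+\lambda g')$. Thus $x_2/x_1$ and $z/x_1$ are nondecreasing, and (i) persists. Moreover, $\pi_2-\pi_1\ge c(x_1+x_2+z)$ for some $c>0$ depending on the orbit.

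If $x_2/x_1$ stayed bounded, then $x_1+x_2+z$ would be integrable over time. So would $|\pi_2|$, making $x_3/x_2$ bounded and $x_3$ integrable. This is impossible, as the coordinates sum to one. Hence $x_2/x_1\to\infty$.

Under (ii), $\pi_1\le x_1-hz<0$. Thus $x_1/z$ decreases and $\pi_1\le-cz$ for some $c>0$, while $x_3/z$ is constant. If (i) never held, $x_2/x_1$ would be bounded, so $z$ would be bounded away from zero. Then $x_1/z\to0$, which gives (i) after all. Every orbit from $S$ therefore enters the open set $O=\{x_2>2g'x_1\}$.

*Next let $\eta=0$ and $\nu>0$.* On $O$,

$$\pi_2-\pi_1\ge x_2/2,\qquad\pi_2-\pi_3\ge\lambda(x_2/2-h'z).$$

So $O$ is forward invariant. Along an interior orbit in $O$, the ratio $z/x_3$ decays exponentially. The two inequalities then show that $x_2/x_1$ and $x_2/x_3$ are bounded away from zero. Hence $x_2$ is too, both ratios tend to infinity, and the orbit converges to $\mathbf e_2$.

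*Finally, choose the parameters in order.* By continuous dependence, each orbit from $S$ enters $O$ for $\eta=0$ and all sufficiently small $\nu$. By dominated convergence, we can fix $\nu>0$ so that the exceptions have measure less than $\zeta/2$.

The remaining orbits enter the open set $\{x_2>\max(g',h')(1-x_2)\}$. For every $\eta\in[0,1]$, action 2 is the unique best response on this set, which therefore lies in $B(\mathbf R,2)$. A second application of continuous dependence and dominated convergence gives an $\eta>0$ that loses less than another $\zeta/2$. ∎

**Proof of Theorem 3** For (a), take $g=g'=h=h'=(1-r)/r$ and $\lambda<1$. If $x_1\ge1-r$, then $\pi_1\ge0\ge\pi_2$. If $x_2\ge1-r$, then $\pi_2\ge0\ge\pi_1$. So both radii are at least $r$.

By (1), the condition of Lemma 8 fails on a set of measure $r^{n-2}$. The measure of the set where (i) fails tends to $r^{n-2}$ as $\lambda\to0$. It suffices to choose $\lambda$ and $\zeta$ small.

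For (b), put $N=\sqrt{K/2}$ and take

$$\lambda=1,\qquad g'=N,\qquad g=h'=N^2,\qquad h=2N^2.$$

The stakes are at most $2N^2=K$. The condition of Lemma 8 fails on a set of measure

$$\rho=(1+N)^{-1}(1+N^2)^{-(n-3)}\le(1+K/2)^{-(n-5/2)}.$$

An interior state outside $S$ satisfies $x_1\ge(N-1)x_2$ and $x_1\ge2N^2z$. It therefore satisfies $x_1\ge\frac{N-1}2x_2+N^2z$. By (1), such states have measure at most $2\rho$. Apply Lemma 9 with $\zeta=\rho$. ∎

## 5 Discussion

With three actions and at least two pure equilibria, all strict, reducing the overlap to $\delta$ requires stakes of order $\delta^{-2}$, and such stakes suffice. This gives a precise form to Golman and Page's observation about large payoffs. It also limits how well a three-action experiment of this kind, with a given range of integer payoffs, can distinguish the rules by the equilibrium reached. Our proof uses compactness and does not give a numerical value for $c_0$.

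Additional actions can substitute for high stakes. Even with $K=2$, Theorem 3 makes the overlap exponentially small in $n$, and Lemma 1 shows that it cannot decay faster than exponentially. Those games use very small payoff differences $\eta$ and $\nu$, so we do not claim the same bound for small integer payoffs.

For a given radius $r\le1/2$, we have determined the best possible separation up to a factor $1+r^{n-2}$. For given stakes and fixed $n\ge4$, a factor of order $\sqrt K$ remains between our lower bound, of order $K^{-(n-2)}$, and our construction, of order $K^{-(n-5/2)}$. We do not know whether either exponent is correct.
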